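# On the frequentist coverage of objective priors for skew–symmetric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frequentist coverage of posterior quantiles for the skewness $\psi$ of the skew–normal model, the skew–$t$ model with known degrees of freedom, and the scalar skew–logistic model. The first two may have any fixed dimension $d$; for $d\ge2$, $\psi$ is the canonical skewness. Location and scale are unknown. The prior is affine invariant, and its factor for $\psi$ is smooth and proper, with power-law behaviour at zero and infinity. We prove an expansion of the coverage with a remainder bound that holds simultaneously for all sample sizes $n>d$ and all $\psi\ne0$. It yields, in every dimension, a prior whose coverage error is at most $C|\psi|/n$ for $|\psi|\ge1$. For $1\ll|\psi|\ll n$, the tail exponent $3/2$ of the scalar Jeffreys prior is the only one that avoids an error of order $(|\psi|/n)^{1/2}$. When $\psi$ is of order $n$ the posterior has a limit driven by a Poisson process, and when $\psi/n\to\infty$ the coverage of upper bounds tends to zero. In the scalar skew–normal model, coverage is asymptotically exact, uniformly on $|\psi|\le L_n=o(n)$, if and only if the prior has exponent $2$ at the origin. The independence Jeffreys prior fails this condition.

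## 1 Introduction

Skew–symmetric densities are obtained by multiplying a symmetric density by a distribution function. The prototype is the skew–normal density of Azzalini (1985),

$$\frac2\sigma\,\phi\Big(\frac{y-\mu}{\sigma}\Big)\,\Phi\Big(\lambda\,\frac{y-\mu}{\sigma}\Big),$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. Inference on $\lambda$ is difficult both near zero and near infinity. At $\lambda=0$ the Fisher information is singular, and the rate of estimation drops to $n^{-1/6}$ (Rotnitzky et al., 2000; Chiogna, 2005; Hallin and Ley, 2014). As $|\lambda|\to\infty$ the density develops a jump and the likelihood does not vanish, so the maximum likelihood estimate may be infinite.

Objective priors were proposed as a remedy by Liseo and Loperfido (2006), Bayes and Branco (2007), Cabras et al. (2012) and Branco et al. (2013). Rubio and Liseo (2013) found that the Jeffreys prior of $\lambda$ is proper, with tails of order $|\lambda|^{-3/2}$, in a wide class of scalar models. They suggested that these tails should produce good frequentist behaviour, supported this by simulation, and left the multivariate case open. In the bivariate skew–normal model the Jeffreys prior is improper (see Liseo and Parisi, 2013), and Parisi and Liseo (2018) use a uniform prior instead. Further scalar priors are due to Dette et al. (2018) and Rubio (2026).

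The theoretical support for such priors is the expansion of Welch and Peers (1963) and Peers (1965); see Datta and Mukerjee (2004). It applies on compact sets of regular parameter values, and therefore excludes the two regions that motivated the priors. Uniform coverage near a zero of the information has been studied for likelihood-based regions (Bottai, 2003). To our knowledge, the coverage of skew–symmetric credible bounds in either region has been examined only by simulation.

In this paper, we prove a Welch–Peers theorem that extends into both regions, in any fixed dimension. In Section 2, we describe the three models and the class of priors considered. Section 3 contains the main result, its consequences for the choice of prior, and the limit of the posterior when the skewness is of order $n$ or larger. In Section 4, we treat the singular point of the scalar skew–normal model. Section 5 applies the results to priors in current use, and Section 6 discusses their scope. Proofs are given in the Appendix.

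## 2 Invariant priors for skew–symmetric models

Let $Y_1,\dots,Y_n$ be an i.i.d. sample in $\mathbb R^d$ from

$$s_\theta(y)=2|\Sigma|^{-1/2}f(z)\,G\{v(z)\lambda^\top z\},\qquad z=\Sigma^{-1/2}(y-\mu),\tag{1}$$

where all of $\theta=(\mu,\Sigma,\lambda)$ is unknown. We consider three models.

- **SN** (skew–normal, $d\ge1$): $f$ is the standard normal density, $G=\Phi$ and $v=1$.
- **ST** (skew–$t$ of Azzalini and Capitanio, 2003, $d\ge1$): $f$ is the spherical Student density with known $\nu>0$ degrees of freedom, $G$ is the Student distribution function with $\nu+d$ degrees of freedom, and $v(z)=\{(\nu+d)/(\nu+|z|^2)\}^{1/2}$.
- **SL** (skew–logistic, $d=1$): $f$ and $G$ are logistic and $v=1$.

The parameter of interest is $\psi=\lambda$ if $d=1$, and $\psi=|\lambda|$ if $d\ge2$. The latter is the canonical skewness of Azzalini and Capitanio (1999), which determines the distribution up to an affine map. We study the priors

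$$\Pi(d\theta)\propto|\Sigma|^{-(d+1)/2}\,p(|\lambda|)\,|\lambda|^{1-d}\,d\mu\,d\Sigma\,d\lambda.\tag{2}$$

Thus $(\mu,\Sigma)$ has its usual invariant prior, the direction of $\lambda$ is uniform, and $|\lambda|$ has density proportional to $p$. We regard $p$ as an even function. For $d=1$, (2) is the structure $\sigma^{-1}p(\lambda)$ of Rubio and Liseo (2013).

The degree of irregularity at $\psi=0$ is described by an integer $k$. Put $k=3$ for SN, $k=1$ for ST with $d\ge2$, and $k=0$ for SL and scalar ST. Define

$$r(\psi)=|\psi|+|\psi|^{-2k},$$

so that $r(\psi)=1+|\psi|$ when $k=0$. The ratio $n/r(\psi)$ will play the role of an effective sample size.

**Condition P.**

1. $p$ is positive and twice continuously differentiable on $(0,\infty)$, and on all of $\mathbb R$ if $k=0$.
2. $x^2(\log p)''(x)$ is bounded.
3. $x(\log p)'(x)$ tends to a limit $-a<-1$ as $x\to\infty$, and to a limit $b>-1$ as $x\downarrow0$.

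We call $a$ the tail exponent and $b$ the exponent at the origin. Condition P implies that $p$ is integrable. The following fact is essentially known (Fernández and Steel, 1999; Parisi and Liseo, 2018).

**Remark 1.** *Under Condition P, the posterior is almost surely proper for $n\ge d+1$.*

**Proof.** See appendix.

Let $J(\psi)$ be the efficient information for $\psi$, that is, the reciprocal of the $\psi$ entry of the inverse Fisher information matrix. By invariance it depends on $|\psi|$ only. For $d=1$, let $I(\lambda)$ be the information for $\lambda$ when $\mu$ and $\sigma$ are known. The independence Jeffreys prior corresponds to $p=\sqrt I$.

**Theorem 1.** *In each of the models SN, ST and SL:*

1. *$J(\psi)>0$ for $\psi\ne0$, and also for $\psi=0$ if $k=0$. Moreover, $|\psi|^3J(\psi)\to J_\infty\in(0,\infty)$ as $|\psi|\to\infty$.*
2. *$p=\sqrt J$ satisfies Condition P with $a=3/2$ and $b=\max(k-1,0)$. In particular, it is integrable in every dimension.*
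3. *If $d=1$, then $p=\sqrt I$ satisfies Condition P with $a=3/2$ and $b=0$.*

**Proof.** See appendix.

For the scalar skew–normal model, $\sqrt J$ is the matching prior that Cabras et al. (2012) combine with a modified profile likelihood. In SN the function $J$ is the same in every dimension. Indeed, at $\theta=(0,I_d,\psi e_1)$ the additional nuisance scores have conditional mean zero given the first coordinate.

## 3 Coverage of the posterior quantiles

Let $q_\alpha$ be the posterior $\alpha$-quantile of $\psi$, and put $z_\alpha=\Phi^{-1}(\alpha)$. By invariance, the coverage $P_\theta(\psi\le q_\alpha)$ depends on $\theta$ only through $\psi$. Its largest error is

$$\mathcal E_n(\psi)=\sup_{0<\alpha<1}|P_\theta(\psi\le q_\alpha)-\alpha|.$$

The following is our main result.

**Theorem 2.** *Consider one of the models SN, ST or SL, with a prior (2) that satisfies Condition P, and put $\Delta=p^{-1}(p/\sqrt J)'$. There is a constant $C$, depending only on the model (including $d$ and $\nu$) and on $p$, such that*

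$$\sup_{0<\alpha<1}\Big|P_\theta(\psi\le q_\alpha)-\alpha-\frac{\phi(z_\alpha)\Delta(\psi)}{\sqrt n}\Big|\le C\,\frac{r(\psi)}n\tag{3}$$

*and $|\Delta(\psi)|\le C\sqrt{r(\psi)}$, for all $n\ge d+1$ and all $\theta$ with $\psi\neq0$. If $k=0$, the value $\psi=0$ is included.*

**Proof.** See appendix.

At a fixed parameter value, the term $\Delta$ is that of Peers (1965). What is new is that $C$ does not depend on $\theta$. The skewness may therefore approach zero or infinity with $n$.

**Corollary 1.** *Under the assumptions of Theorem 2:*

1. *The bound $\mathcal E_n(\psi)\le Cr(\psi)/n$ holds for some $C$, all $n\ge d+1$ and all $\psi\ne0$ if and only if $p\propto\sqrt J$.*
2. *If $\psi_n\to\infty$ and $\psi_n/n\to0$, then, uniformly in $\alpha$,*
$$P_{\theta_n}(\psi_n\le q_\alpha)=\alpha+\Big\{\Big(\frac32-a\Big)\phi(z_\alpha)+o(1)\Big\}\sqrt{\frac{\psi_n}{J_\infty n}}.$$
3. *For every $p$, $\mathcal E_n(\psi)\le C\sqrt{r(\psi)/n}$, and equal-tailed intervals have coverage error at most $Cr(\psi)/n$.*

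**Proof.** For part 1, $\Delta$ vanishes identically if and only if $p\propto\sqrt J$; necessity follows by letting $n\to\infty$ at fixed $\psi$. For part 2, Theorem 1 gives
$$\Delta=J^{-1/2}\{\log(p/\sqrt J)\}'=\{3/2-a+o(1)\}(\psi/J_\infty)^{1/2}.$$
For part 3, use the bound on $\Delta$ and the equality $\phi(z_\alpha)=\phi(z_{1-\alpha})$. ∎

Part 2 gives a precise form to the suggestion of Rubio and Liseo (2013). Upper bounds undercover if $a>3/2$, and lower bounds undercover if $a<3/2$. Only the exponent $3/2$ removes the leading error, and this exponent is the same in every dimension.

The bound (3) ceases to be informative when $\psi$ reaches the order of $n$. The next result describes the posterior from that point on. Let $f_1$ be the first marginal of $f$.

**Theorem 3.** *Under the assumptions of Theorem 2, let $\psi_n/n\to\tau\in(0,\infty]$. Let $\{(w_i,\tilde y_i)\}$ be a Poisson process on $\mathbb R\times\mathbb R^{d-1}$ with intensity $2f(0,\tilde y)G\{\tau v(0,\tilde y)w\}$, where the last factor is $1\{w>0\}$ if $\tau=\infty$. Then the posterior law of $\psi/n$ converges in distribution, for the weak topology, to the random law on $u>0$ with density proportional to*

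$$u^{-a}\int_{\mathbb R^{d-1}}\int_{\mathbb R}e^{2f_1(0)x_3}\prod_iG\big\{u\,v(0,\tilde y_i)(w_i+x_2^\top\tilde y_i-x_3)\big\}\,dx_3\,dx_2.$$

*In particular, if $\psi_n/n\to\infty$, then $P_{\theta_n}(\psi_n\le q_\alpha)\to0$ for every $\alpha\in(0,1)$.*

**Proof.** See appendix.

For $d=1$ the variables $\tilde y_i$ and $x_2$ are absent. Theorems 2 and 3 locate the threshold for large skewness: coverage is asymptotically exact for $1\le\psi\ll n$, and upper bounds fail completely for $\psi\gg n$.

## 4 Skew–Normal model

In the scalar skew–normal model, Theorem 2 leaves out the values $\lambda=O(n^{-1/6})$. Put

$$\gamma=\sqrt{2/\pi}\,(4/\pi-1),\qquad h=\gamma\sqrt{n/6}\;\lambda^3.$$

**Theorem 4.** *Consider SN with $d=1$, and a prior (2) that satisfies Condition P.*

1. *If the true value of $h$ tends to $h_0\in\mathbb R$, the posterior law of $h$ converges in distribution to the law with density proportional to $|h|^{(b-2)/3}\phi(h-Z)$, where $Z\sim N(h_0,1)$.*
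2. *Let $0\le L_n=o(n)$. Then $\sup_{|\lambda|\le L_n}\mathcal E_n(\lambda)\to0$ if and only if $b=2$.*
3. *If the true value is $\lambda=0$, the coverage of the equal-tailed credible interval for $\sigma$ tends to zero, at every fixed level and for every $b$.*

**Proof.** See appendix.

The prior $\sqrt J$ has $b=2$. Its bounds for $\lambda$ are therefore asymptotically exact uniformly on $[-L_n,L_n]$, a range that includes the singular point.

## 5 Applications

### 5.1 Scalar priors

The independence Jeffreys prior has $(a,b)=(3/2,0)$. So does its Student approximation with $1/2$ degrees of freedom (Bayes and Branco, 2007). In SL and scalar ST, their error is at most $C\{(1+|\lambda|)/n\}^{1/2}$, and it is of smaller order when $1\ll|\lambda|\ll n$.

In SN these priors are not asymptotically exact at $\lambda=0$. They also undercover nearby. The proof of Lemma 2 below gives $J(\lambda)\sim3\gamma^2\lambda^4/2$ as $\lambda\to0$. Hence, by (3), the limiting coverage of $q_\alpha$ for large $h_0$ is

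$$\alpha-\frac{2\phi(z_\alpha)}{3h_0}+O(h_0^{-2}).$$

A closed-form alternative with $a=3/2$ and $b=2$ is $p(\lambda)\propto\lambda^2(1+\lambda^2)^{-7/4}$.

For SN and ST, the priors $BTV(1,1)$ and $BTV(1/2,1/2)$ of Dette et al. (2018) have $a=2$ and $a=3/2$, so Corollary 1 favours the second. The leading difference cancels in equal-tailed intervals. For normal samples of size 50, these authors report a coverage of 0.858 for the 95% interval for $\sigma$ under the Jeffreys prior. By Theorem 4, the coverage of the equal-tailed interval tends to zero as the sample grows.

### 5.2 Multivariate priors

With $\nu$ fixed, the prior of Parisi and Liseo (2018) is (2) with $p(\psi)\propto\psi^{d-1}(1+\psi^2)^{-(d+2)/2}$, so that $a=3$. Its upper bounds undercover by an amount of exact order $(\psi/n)^{1/2}$ when $1\ll\psi\ll n$. Replacing $p$ by $\sqrt J$ keeps the posterior proper and reduces the error to $O(\psi/n)$.

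## 6 Discussion

The two exponents of the prior have separate roles. The tail exponent governs coverage under strong skewness, and the scalar Jeffreys prior has the right one. The exponent at the origin governs coverage near the singularity of the skew–normal model, and there the independence Jeffreys prior has the wrong one.

The results have some restrictions. The constant in (3) is not explicit, and $d$ and $\nu$ are fixed. For $d\ge2$ we treat the canonical skewness rather than the components of $\lambda$, and we give no limit for $\psi=O(n^{-1/(2k)})$. Theorem 3 identifies the limiting posterior for finite $\tau$, but we have not evaluated its coverage.

## Appendix

### Notation and local coordinates

The positive constants $c,C$ may depend on the model, on $p$ and on fixed auxiliary quantities, such as orders of derivatives. They never depend on $n$ or on the true parameter. By affine invariance, and reflection if $d=1$, we take the true value to be $\theta_0=(0,I_d,\psi_0e_1)$ with $\psi_0\ge0$. Expectations $E$ refer to $\theta_0$.

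Write $y=(y_1,y_\perp)$, $v_0=v(0,y_\perp)$, $g=G'$ and $\zeta=g/G$. The symbol $M(y)$ stands for $1$ in ST, and for a suitable power of $1+|y|$ otherwise. The Hellinger distance $H=\|\sqrt s-\sqrt{s'}\|_2$ satisfies $H^2\le\|s-s'\|_1\le2H$.

Fix a large $L$. In each of three regimes we define a number $r\ge1$, with $r\asymp r(\psi_0)$, and coordinates $t\in\mathbb R^N$ centred at $\theta_0$.

*Large regime* ($\psi_0\ge L$). Put $r=\psi_0$. Let $x_1=1/\psi$, let $\Sigma^{-1/2}\lambda$ be a positive multiple of $e=(1,x_2)$, and put $x_3=e^\top\mu$ and $\beta=(\mu_\perp,\Sigma-I_d)$. The argument of $G$ in (1) is then

$$A=\frac{v(z)}{(e^\top\Sigma e)^{1/2}}\cdot\frac{y_1+x_2^\top y_\perp-x_3}{x_1}.\tag{4}$$

Set $\psi=r(1+t_1)$, $(x_2,x_3)=(t_2,t_3)/r$ and $\beta=t_4/\sqrt r$.

*Small regime* ($k>0$ and $0<\psi_0\le1/L$). Put $r=\psi_0^{-2k}$. Let $\beta$ be $(\mu,\Sigma)$ in ST, and the mean and covariance in SN, as in the centred parametrisation of Azzalini (1985). Then $(\beta,\lambda)$ are smooth coordinates near $\lambda=0$. Set

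$$\lambda=\psi_0(1+t_1)\frac{(1,t_2)}{|(1,t_2)|},\qquad\beta=\beta_0+t_3/\sqrt r.$$

*Moderate regime* (the remaining compact range). Put $r=1$ and $t_1=\psi-\psi_0$. The other coordinates are $t_2$ as in the small regime, $\mu$, and $\Sigma-I_d$.

We always restrict $t$ to a fixed small ball, on which $\psi$ is an increasing function of $t_1$ alone. Write $s_t$ for the density, $\ell_t=\log s_t$, and $\mathcal I(t)$ for $r$ times the Fisher information in $t$. Let $\pi(t)$ be the prior density in $t$, and put $\pi_0=\pi(0)$.

By Condition P, $\log\pi(t)$ has uniformly bounded first and second derivatives, and $\pi_0\ge cr^{-C}$. Condition P also gives $p(x')/p(x)\le\max(x/x',x'/x)^C$ and, by l'Hôpital's rule,

$$\int_x^\infty p\sim\frac{xp(x)}{a-1}\quad(x\to\infty),\qquad\int_0^xp\sim\frac{xp(x)}{b+1}\quad(x\downarrow0).\tag{5}$$

### Regularity of the models

Enlarge the parameter space by one point $|\lambda|=\infty$ in each direction. At these points the factor $G$ is the indicator of a half-space.

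**Lemma 1.** *The enlarged model is identifiable. The Fisher information is nonsingular at every finite $\lambda\ne0$, and also at $\lambda=0$ in ST and SL.*

**Proof.** A law with $|\lambda|=\infty$ is recognised by its support, and determines $(\mu,\Sigma)$ by analytic continuation. Now let $\lambda$ be finite. In SN the cumulant generating function is

$$\mu^\top\xi+\tfrac12\xi^\top\Sigma\xi+\log\{2\Phi(\bar\lambda^\top\xi)\},\qquad\bar\lambda=\Sigma^{1/2}\lambda/(1+|\lambda|^2)^{1/2}.\tag{6}$$

The third cumulant is $\gamma\bar\lambda^{\otimes3}$, so the first three cumulants determine $\theta$. In SL, the exponential rates of the two tails determine $\sigma$ and $\lambda$, and then the law determines $\mu$.

In SN and SL with $\psi_0>0$, the part of a score that comes from $G$ tends to zero as $y_1\to\infty$. If the score vanishes identically, so does the limit of the part that comes from $f$. This forces the increments of $\mu$ and $\Sigma$, and then that of $\lambda$, to vanish. In SL at $\lambda=0$, the scores $\tanh(y/2)$, $y\tanh(y/2)-1$ and $y/2$ are linearly independent.

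In ST, put $\eta=\Sigma^{-1/2}\lambda$ and $Q=\omega^\top\Sigma^{-1}\omega$ for a unit vector $\omega$. As $R\to\infty$,

$$R^{\nu+d}s_\theta(R\omega)\to C|\Sigma|^{-1/2}Q^{-(\nu+d)/2}\,G\{\eta^\top\omega\sqrt{(\nu+d)/Q}\}.$$

The even part of this limit determines $|\Sigma|^{1/(\nu+d)}\Sigma^{-1}$, and hence $\Sigma$, because $\nu>0$. The odd part then determines $\eta$. Both recoveries are smooth, and the scores converge along rays to the logarithmic derivatives of the limit. So two parameters with the same law, or a direction with zero score, can involve only a translation. No density is invariant under a nonzero translation. ∎

**Lemma 2.** *For every multi-index $\iota\ne0$ and every $j\ge2$:*

1. *$r\int\sup_t|\partial^\iota\ell_t|^j\,\sup_ts_t\,dy\le C$.*
2. *$r|E\,\partial^\iota\ell_t|\le C$, and $\mathcal I(t)$ and its derivatives are bounded.*
3. *The eigenvalues of $\mathcal I(0)$ are at least $c$. This matrix converges as $\psi_0\to\infty$ and, if $k>0$, as $\psi_0\to0$.*

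**Proof.** On compact parameter sets, the derivatives of $\log s_\theta$ are $O(M)$. With Lemma 1, this proves parts 1 and 3 in the moderate regime.

*Small regime.* The difference $\log s_{\beta,\lambda}-\log s_{\beta,0}$ vanishes to order $k$ at $\lambda=0$. For SN this follows from (6), since at fixed mean and covariance the characteristic function has no terms of order one or two in $\lambda$. At $\beta=(0,I_d)$ the leading term is

$$2g(0)v(y)\lambda^\top y\quad\text{(ST)},\qquad\frac\gamma6\{(\lambda^\top y)^3-3|\lambda|^2\lambda^\top y\}\quad\text{(SN)}.\tag{7}$$

Taylor's formula gives $\partial^\iota\ell_t=O(r^{-1/2}M)$, and so part 1.

As $\psi_0\to0$, the vector $\sqrt r\,\nabla_t\ell_0$ converges. In ST its limit is the score vector at $\lambda=0$. In SN its limit consists of $\gamma(y_1^3-3y_1)/2$, $\gamma(y_1^2-1)y_\perp/2$ and the normal scores for the mean and covariance. In both cases the components are linearly independent, which gives part 3.

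*Large regime.* The $t$-derivatives of $\log\{|\Sigma|^{-1/2}f(z)\}$ are $O(r^{-1/2}M)$. They are $O(M/r)$ if they involve $t_1$, $t_2$ or $t_3$. For the other term put $u=ry_1v(y)$. By (4),

$$|A-u|\le|u|/2+C,\qquad\partial^\iota A=O(1+|u|)$$

in ST. In SN and SL the same bounds hold with $C|y|$ added.

In ST we have $|(\log G)^{(i)}(A)|\le C(1+|A|)^{-i}G(-A)$ for $i\ge1$, and $G(\pm A)\le CG(\pm u)$. In SN and SL, the derivatives of $\log G$ grow at most polynomially and are $O(e^{-A})$ as $A\to\infty$, while $G(A)=O(e^A)$. Hence, for every $j\ge1$,

$$\sup_t|\partial^\iota\log G(A)|^j\sup_ts_t\le Cm(y),\qquad m(y)=\begin{cases}f(y)G(u)G(-u)&\text{(ST)},\\e^{-c|u|-c|y|}&\text{(SN, SL)}.\end{cases}\tag{8}$$

The measures $rMm\,dy$ have bounded mass, and they are tight in the variables $(u,y_\perp)$ as $r\to\infty$. This is immediate in SN and SL. In ST, on the set $|y_1|v_0\le1$ we have $r\,dy_1\le Cv_0^{-1}du$, and both $f(0,y_\perp)/v_0$ and $G(u)G(-u)$ are integrable. Off this set $|u|\ge cr$, and the mass is $O(r^{1-\nu-d})=o(1)$. Part 1 follows.

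The same bounds show that $\mathcal I(0)$ converges to a block-diagonal matrix, the off-diagonal block being $O(r^{-1/2})$. The block for $(t_1,t_2,t_3)$ is the Gram matrix of

$$\zeta(u)\,(u,\;v_0y_\perp,\;-v_0)\tag{9}$$

under the measure $2f(0,y_\perp)v_0^{-1}G(u)\,du\,dy_\perp$. The block for $t_4$ is the Gram matrix of the $\beta$-scores of $|\Sigma|^{-1/2}f(z)$ under $2f(y)1\{y_1>0\}$. Both are positive definite, which gives part 3.

*Part 2.* By Bartlett's identities, $E_t\partial^\iota\ell_t$ is a combination of expectations of products of at least two derivatives of $\ell_t$. The same is true of $\nabla_{t'}E_{t'}\partial^\iota\ell_t$, and of the Fisher information and its derivatives. By part 1 and Hölder's inequality, all these are $O(1/r)$. ∎

### Proof of Theorem 1

Positivity follows from Lemma 1. In the large and small regimes,

$$J\{\psi_0(1+t_1)\}=\{r\psi_0^2\,\mathcal I^{11}(t_1,0)\}^{-1},$$

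where superscripts denote entries of the inverse. By Lemma 2, $\psi^3J$ has a positive limit at infinity and, for $k>0$, $\psi^{2-2k}J$ has a positive limit at zero. Also, $\log J$ has bounded first and second derivatives with respect to $\log\psi$. A convergent function with a bounded second derivative has a first derivative tending to zero. This gives the stated values of $a$ and $b$.

For $I$, the same argument applies at infinity with $\mathcal I_{11}$ in place of $1/\mathcal I^{11}$. Finally, $I$ is smooth, even and positive on $\mathbb R$, and so is $J$ when $k=0$. ∎

### Proof of Remark 1

Let $f_{\mu,\Sigma}=|\Sigma|^{-1/2}f(z)$. Up to a constant, $|\Sigma|^{-(d+1)/2}d\Sigma$ is the image of the Haar measure $|\det\Gamma|^{-d}d\Gamma$ under $\Sigma=\Gamma\Gamma^\top$. For points $y^0,\dots,y^d$ in general position, the substitution $z^i=\Gamma^{-1}(y^i-\mu)$ gives

$$\int\prod_{i=0}^df_{\mu,\Sigma}(y^i)\,\frac{d\mu\,d\Sigma}{|\Sigma|^{(d+1)/2}}=C\,|\det(y^1-y^0,\dots,y^d-y^0)|^{-d}.\tag{10}$$

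Since $s_\theta\le2f_{\mu,\Sigma}$ and $p$ is integrable, the marginal density of $d+1$ observations is finite almost everywhere. Tonelli's theorem extends this to larger $n$. ∎

### Concentration of the posterior

Let $K$ be the set of all $\theta$ with $(\mu,\Sigma)$ in a fixed compact neighbourhood of $(0,I_d)$. Write $H(\theta)=H(\theta,\theta_0)$.

**Lemma 3.** *Fix small $\delta,\eta>0$.*

1. *$rH(\theta)^2\ge c$ for all $\theta\in K$ outside $\{|t|\le\delta\}$.*
2. *For $j\ge1$, the set $\{\theta\in K:rH(\theta)^2\le j\}$ has prior mass at most $Cj^C\pi_0$. It is covered by $Cj^C$ sets of Hellinger diameter at most $\eta/\sqrt r$.*

**Proof.** The closure $\bar K$ of $K$ in the enlarged space is compact. Near its boundary we use $1/|\lambda|$ and $\lambda/|\lambda|$ as coordinates. By (8) with $j=1$, the derivatives of $s_\theta$ in $x$ and $\beta$ are bounded in $L^1$ at $\theta_0$. By affine equivariance, $\theta\mapsto s_\theta\in L^1$ is therefore Lipschitz on $\bar K$. By Lemma 1 it has a continuous inverse.

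It follows that $K$ is covered by $Cr^C$ sets of the required diameter. Since $\Pi(K)<\infty$ and $\pi_0\ge cr^{-C}$, part 2 holds for $j\ge c_0r$, for any fixed $c_0>0$. Part 1 holds for bounded $r$ by compactness. We may thus assume that $r$ is large and that $\theta$ is close to $\theta_0$ in $\bar K$.

*Small regime.* Near $(0,I_d,0)$ we have

$$H(\theta,\theta')\asymp|\beta-\beta'|+|\lambda-\lambda'|(|\lambda|+|\lambda'|)^{k-1}.\tag{11}$$

For the upper bound, integrate along a segment, noting that the information for $\lambda$ at fixed $\beta$ is $O(|\lambda|^{2k-2})$. In ST the lower bound follows from nonsingularity. In SN, the first three cumulants are Lipschitz in $H$ by the Cauchy–Schwarz inequality. Moreover,
$$|\bar\lambda^{\otimes3}-\bar\lambda'^{\otimes3}|\ge c|\bar\lambda-\bar\lambda'|(|\bar\lambda|+|\bar\lambda'|)^2,$$
and $\lambda$ is a smooth function of $(\beta,\bar\lambda)$ with $|\lambda|\asymp|\bar\lambda|$. This proves (11), and hence part 1.

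The set in part 2 lies in $\{|\lambda|\le C\sqrt j\,\psi_0,\ |\beta-\beta_0|\le C\sqrt{j/r}\}$. Its mass is bounded using (5). Boxes with sides $c\psi_0/j$ in $\lambda$ and $c/\sqrt r$ in $\beta$ give the cover.

*Large regime.* By (4), a change of $\beta$ at fixed $x$ multiplies $A$ by a factor with bounded logarithmic derivative. As $A^2g(A)^2/G(A)$ is bounded, so is the information for $\beta$. With the Lipschitz property, this gives

$$H(\theta,\theta')\le C(|x-x'|^{1/2}+|\beta-\beta'|).\tag{12}$$

Put $x^0=(1/r,0,0)$ and $\varrho=\max(|x|,1/r)$. We claim that, for each fixed $\delta'>0$,

$$H(\theta)^2\ge c\varrho\quad\text{if }|x-x^0|\ge\delta'/r\text{ and }\varrho+|\beta|\text{ is small}.\tag{13}$$

Otherwise, take a sequence with $\varrho+|\beta|\to0$, $H^2/\varrho\to0$, $x/\varrho\to\bar x$ and $1/(r\varrho)\to\bar x_0$. Substituting $y_1=\varrho w$ and applying Fatou's lemma gives

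$$G\{v_0(w+\bar x_2^\top y_\perp-\bar x_3)/\bar x_1\}=G(v_0w/\bar x_0)\quad\text{a.e.},$$

where a zero denominator denotes a step function. Hence $\bar x=(\bar x_0,0,0)$, and $\bar x_0=1$ by the definition of $\varrho$. Then $r|x-x^0|\to0$, a contradiction.

At $x=0$ the $\beta$-scores are linearly independent, so $\|s_{0,\beta}-s_{0,0}\|_1\ge c|\beta|$. The Lipschitz property then gives $|\beta|\le C(H+\varrho)$. With (13),

$$|x|\le C(H^2+1/r),\qquad|\beta|\le C(H+1/r).\tag{14}$$

If $r\to\infty$ and $rH^2\to0$, then (13) and (14) force $t\to0$. This proves part 1. The set in part 2 lies in $\{|x|\le Cj/r,\ |\beta|\le C\sqrt{j/r}\}$. Its mass is bounded using (5). By (12), boxes with sides $c/r$ in $x$ and $c/\sqrt r$ in $\beta$ give the cover. ∎

Let $\Lambda(\theta)=\prod_is_\theta(Y_i)/s_{\theta_0}(Y_i)$.

**Lemma 4.**

1. *If $K$ is large enough, then $\int_{K^c}\Lambda\,d\Pi\le e^{-cn}$ with probability at least $1-Ce^{-cn}$.*
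2. *Fix $w_0>0$. For $n\ge r$ and $w\ge w_0$,*
$$E\Big\{\pi_0^{-1}\int_{K\cap\{rH^2\ge w\}}\Lambda\,d\Pi\Big\}^{1/2}\le Ce^{-cwn/r}.$$

**Proof.** For part 1, take small closed balls $B_0,\dots,B_d$ in $\{y_1>0\}$ around affinely independent points. Their true probabilities exceed some $2\eta>0$ that does not depend on $\psi_0$. The event $\mathcal B$ that each ball contains at least $\eta n$ observations has probability at least $1-Ce^{-cn}$.

Put $F(\mu,\Sigma)=\prod_i\int_{B_i}2f_{\mu,\Sigma}$. Then $P_\theta(\mathcal B)\le(d+2)^nF^{\eta n}$, and $\int F\,d\Pi<\infty$ by (10).

The sets $\{F\ge c\}$ are compact. Indeed, on such a set every $B_i$ meets the ellipsoid $\{|z|\le C\}$, which bounds the eigenvalues of $\Sigma$ from below. The boundedness of $f$ bounds $|\Sigma|$ from above, and then $\mu$ is bounded too. Hence, for large $K$ and large $n$,

$$E\Big[1_{\mathcal B}\int_{K^c}\Lambda\,d\Pi\Big]\le C(d+2)^n\big(\sup_{K^c}F\big)^{\eta n-1}\le Ce^{-n}.$$

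Markov's inequality gives part 1.

For part 2 we use the argument of Walker (2004). By Lemma 3, each shell $K\cap\{jw\le rH^2<(j+1)w\}$, $j\ge1$, splits into at most $C(jw)^C$ cells $\mathcal C$ of diameter at most $\frac12\sqrt{w_0/r}$. Each cell has mass at most $C(jw)^C\pi_0$.

Hellinger balls are convex, so every mixture over a cell is at distance at least $\frac12\sqrt{jw/r}$ from $s_{\theta_0}$. Each new observation multiplies $\int_{\mathcal C}\Lambda\,d\Pi$ by the ratio of such a mixture to $s_{\theta_0}$. Conditioning successively,

$$E\Big(\int_{\mathcal C}\Lambda\,d\Pi\Big)^{1/2}\le\Pi(\mathcal C)^{1/2}e^{-jwn/(8r)}.$$

Now sum over cells and shells, using the subadditivity of the square root. ∎

### A uniform Edgeworth expansion

Put $\epsilon=\sqrt{r/n}$ and suppose that $\epsilon$ is small. By Lemma 2, a triangular linear change of $t$, bounded together with its inverse, makes $\mathcal I(0)$ the identity and multiplies $t_1$ by a positive constant. We use these coordinates from now on, and write $\ell_i,\ell_{ij},\ell_{ijl}$ for derivatives at $t=0$ with respect to their scalar components.

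Let $X(y)$ be the vector of all these derivatives of orders one to three, and put

$$S=\epsilon\sum_{i=1}^n\{X(Y_i)-EX\}.$$

Denote its first-order and second-order components by $Z_i$ and $B_{ij}$. By Rosenthal's inequality and Lemma 2, $E|S|^j\le C(1+\epsilon^{j-2})\le C$ for $j\ge2$. Put

$$\kappa_{ijl}=rE\ell_{ijl},\qquad\kappa_{ij,l}=rE(\ell_{ij}\ell_l),\qquad\kappa_{1,1,1}=rE\ell_1^3.$$

Let $S^*$ be a centred Gaussian vector with the covariance of $S$.

The next lemma is a uniform version of the expansion of Bhattacharya and Ghosh (1978). The covariance of $S$ may degenerate, so we replace Cramér's condition by integration by parts, in the spirit of Bally and Caramellino (2016).

**Lemma 5.** *Let $T=Z_1+\epsilon Q(S)$, where $Q$ is a polynomial of bounded degree with bounded coefficients. Uniformly in $z$,*

$$P(T\le z)=\Phi(z)-\epsilon\phi(z)\Big\{\frac{\kappa_{1,1,1}}6(z^2-1)+E[Q(S^*)\mid Z_1^*=z]\Big\}+O(\epsilon^2).$$

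**Proof.** *Low frequencies.* On a fixed neighbourhood of zero, the derivatives of order at least two of the log characteristic function of $X-EX$ are $O(1/r)$. Hence, for $j\ge3$, the $j$th derivatives of the log characteristic function of $S$ are $O(\epsilon^{j-2})$ on a ball of radius $c/\epsilon$. For $|\xi|\le\epsilon^{-1/4}$, Taylor's formula and differentiation of the characteristic function give

$$Ee^{i\xi Z_1}=e^{-\xi^2/2}\{1+\epsilon\kappa_{1,1,1}(i\xi)^3/6\}+O(\epsilon^2|\xi|e^{-\xi^2/3}),$$

$$E[Q(S)^je^{i\xi Z_1}]=E[Q(S^*)^je^{i\xi Z_1^*}]+O(\epsilon e^{-\xi^2/3}),\qquad j=1,2.$$

Expand $e^{i\xi\epsilon Q}$ to second order. It follows that $Ee^{i\xi T}$ differs from the Fourier–Stieltjes transform of the claimed approximation by

$$O(\epsilon^2|\xi|e^{-\xi^2/4}+\epsilon^3|\xi|^3).\tag{15}$$

*High frequencies.* In the large regime, use $(ry_1,y_\perp)$ as the sample variable and put $\omega=1$. In the other regimes, use $y$ and put $\omega=r^{-1/2}$. On the unit ball of this variable, the true density $s$ is of order $1/(r\omega^2)$ and has bounded logarithmic derivatives. Also, $X$ and its derivatives are $O(\omega)$ there.

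The functions $\ell_1/\omega$ are analytic and nonconstant. So are their limits as $\psi_0\to0$ or $\infty$, by (7) and (9). Let $\chi\ge0$ be a smooth bump function supported in the ball, and define

$$W=\chi\nabla\ell_1,\qquad\mathcal D=W\cdot\nabla,\qquad X_0=\operatorname{div}(sW)/s,$$

where derivatives are taken in the sample variable. By compactness, $rE\mathcal D\ell_1=rE(\chi|\nabla\ell_1|^2)\ge c_1>0$. Moreover $EX_0=0$ and $X_0=O(\omega)$, while $\mathcal D^jX$ and $\mathcal D^jX_0$ are $O(\omega^{j+1})$ for $j\ge1$. All these functions vanish off the ball.

Let $D=\epsilon\sum_i\mathcal D_i$, where $\mathcal D_i$ acts on $Y_i$, and let $S_0=\epsilon\sum_iX_0(Y_i)$. For $j\ge1$ we have $D^jS=\epsilon^{j+1}\sum_i\mathcal D^jX(Y_i)$, and similarly for $S_0$. By Rosenthal's inequality, $D^jS$ and $D^jS_0$ have bounded moments of every order, for each $j\ge0$. Also, $DT=rE\mathcal D\ell_1+O(\epsilon)$ in every $L^q$.

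Let $F$ be a smooth cutoff of $DT$, equal to $0$ below $c_1/4$ and to $1$ above $c_1/2$. Then $E|1-F|=O(\epsilon^3)$. Integration by parts in each $Y_i$ gives

$$E[Fe^{i\xi T}]=-(i\xi)^{-1}E\big[e^{i\xi T}(D+S_0)(F/DT)\big].$$

Apply this step twelve times. The resulting weight has bounded expectation, since $1/DT$ is bounded on its support. Thus $|Ee^{i\xi T}|\le C(\epsilon^3+\xi^{-12})\le C\epsilon^3$ for $|\xi|\ge\epsilon^{-1/4}$. The transform of the approximation satisfies the same bound.

*Conclusion.* The approximation has a bounded derivative. By Esseen's smoothing inequality (Feller, 1971, Section XVI.3), the error is at most $C\epsilon^2$ plus the integral over $|\xi|\le\epsilon^{-2}$ of the absolute difference of the transforms divided by $|\xi|$. By (15) and the last bound, this integral is $O(\epsilon^2)$. ∎

### Proof of Theorem 2

We first suppose that $\epsilon$ is small. Put $U=\Pi(\psi\le\psi_0\mid Y_1,\dots,Y_n)$, so that $\{\psi_0\le q_\alpha\}=\{U\le\alpha\}$.

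*Step 1: localisation.* Let $\mathcal A$ be the event on which $|S|\le\epsilon^{-1/20}$ and all fourth derivatives of $\sum_i\ell_t(Y_i)$ are bounded by $C\epsilon^{-2}$, uniformly in $t$. These derivatives have mean $O(\epsilon^{-2})$ by Lemma 2. To control their fluctuations, use Sobolev's inequality
$$\sup_t|F|^j\le C\int(|F|^j+|\nabla F|^j)\,dt,\qquad j>N,$$
together with Rosenthal's inequality. The supremum of the centred sums is then $O(\epsilon^{-1})$ in $L^j$. Therefore $P(\mathcal A^c)=O(\epsilon^2)$.

Put $t=\epsilon h$ and $\rho=\nabla\log\pi(0)$, and sum over repeated indices. On $\mathcal A$,

$$\log\{\Lambda\,\pi(\epsilon h)/\pi_0\}=h^\top Z-\tfrac12|h|^2+\epsilon R(h)+O\{\epsilon^2(|h|^2+|S||h|^3+|h|^4)\},$$

$$R(h)=\rho_ih_i+\tfrac12B_{ij}h_ih_j+\tfrac16\kappa_{ijl}h_ih_jh_l.$$

For a small fixed $\delta$, this is at most $-|h|^2/4$ when $\epsilon^{-1/10}\le|h|\le\delta/\epsilon$. For $|h|\le\epsilon^{-1/10}$, its exponential is

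$$e^{|Z|^2/2}\,e^{-|h-Z|^2/2}\big[1+\epsilon R(h)+O\{\epsilon^2(1+|S|+|h|)^6\}\big].\tag{16}$$

In particular, $\int\Lambda\,d\Pi\ge c\pi_0\epsilon^N$. Since $r\le n$, we also have $\pi_0\epsilon^N\ge cn^{-C}$. Lemmas 3 and 4 now show that, after removing from $\mathcal A$ an event of probability $O(\epsilon^2)$, the posterior mass outside $\{|h|\le\epsilon^{-1/10}\}$ is $O(\epsilon^2)$.

*Step 2: expansion of $U$.* Integrate (16) over $h_1\le0$ if $Z_1\ge0$, and over $h_1>0$ otherwise. In either case the integrated remainder carries a factor $\phi(Z_1)$. Expand $R$ in Hermite polynomials of $h_1-Z_1$ and normalise. This gives

$$1-U=\Phi(Z_1)+\epsilon\phi(Z_1)Q(S)+O\{\epsilon^2(1+|S|)^6\phi(Z_1)+\epsilon^2\},$$

where

$$Q=\rho_1+B_{1j}Z_j+\tfrac12\kappa_{1jl}(Z_jZ_l+\delta_{jl})-\tfrac12(B_{11}+\kappa_{11j}Z_j)Z_1+\tfrac16\kappa_{111}(Z_1^2-1).$$

Put $T_\pm=Z_1+\epsilon\{Q\pm C\epsilon(1+|S|^2)^3\}$. On $\mathcal A$, the function $\phi$ varies by a factor $1+o(1)$ between $Z_1$ and $T_\pm$. Hence, for large $C$,

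$$\Phi(T_-)-C\epsilon^2\le1-U\le\Phi(T_+)+C\epsilon^2.\tag{17}$$

*Step 3: distribution of $U$.* Lemma 5 applies to both $T_\pm$. Since $\operatorname{Cov}(B_{ij},Z_l)=\kappa_{ij,l}$,

$$E[Q(S^*)\mid Z_1^*=z]=\rho_1+\sum_{j>1}(\kappa_{1j,j}+\kappa_{1jj})+\tfrac12\kappa_{11,1}z^2+\tfrac12\kappa_{111}+\tfrac16\kappa_{111}(z^2-1).$$

By Bartlett's identity $\kappa_{111}+3\kappa_{11,1}+\kappa_{1,1,1}=0$, adding $\kappa_{1,1,1}(z^2-1)/6$ leaves the bounded constant

$$\Delta_0=\rho_1+\sum_{j>1}(\kappa_{1j,j}+\kappa_{1jj})+\tfrac12(\kappa_{11,1}+\kappa_{111}).$$

Thus $P(T_\pm\le z)=\Phi(z)-\epsilon\phi(z)\Delta_0+O(\epsilon^2)$. The function $\phi\circ\Phi^{-1}$ is Hölder of order $1/2$ on $[0,1]$, so (17) gives

$$P(U\le\alpha)=\alpha+\epsilon\phi(z_\alpha)\Delta_0+O(\epsilon^2),\tag{18}$$

uniformly in $\alpha$. As $\Delta_0$ is bounded, (18) is trivially true when $\epsilon$ is not small.

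*Step 4: the coefficient.* At $t=0$ we have $\partial_l\mathcal I^{ij}=\kappa_{ijl}+\kappa_{ij,l}$. Therefore

$$\Delta_0=\pi^{-1}\sum_j\partial_j\big(\pi\,\mathcal I^{1j}/\sqrt{\mathcal I^{11}}\big)=r^{-1/2}\operatorname{div}_\Pi V,$$

where $V$ is the gradient of $\psi$ in the Fisher metric, normalised to unit length. This expression does not depend on the coordinates.

Write $Y=\mu+\Gamma Y'$, where $Y'$ has parameter $(0,I_d,\psi e_1)$, and take $\Gamma>0$ if $d=1$. Then $\Pi$ is the image of $d\mu\,|\det\Gamma|^{-d}d\Gamma\,p(\psi)d\psi$ under a proper map. The field $V$ is affine invariant, and $V\psi=J^{-1/2}$. So $V$ lifts to the sum of $J^{-1/2}\partial_\psi$ and, for each $\psi$, a left-invariant field on the affine group.

The latter field generates maps $(\mu,\Gamma)\mapsto(\mu+\Gamma\mu',\Gamma\Gamma')$. These preserve $d\mu\,|\det\Gamma|^{-d}d\Gamma$, so its divergence is zero. Hence $\operatorname{div}_\Pi V=p^{-1}(pJ^{-1/2})'=\Delta$. Thus $\epsilon\Delta_0=\Delta/\sqrt n$ and $|\Delta|\le C\sqrt r$, and (18) is (3). ∎

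### Reduction for Theorems 3 and 4

We follow the method of Ibragimov and Has'minskii (1981, Chapter I). Let $\theta_*$ be obtained from $\theta_0$ by setting $\psi=n$ for Theorem 3, or by setting $\lambda=n^{-1/6}$ at fixed mean and variance for Theorem 4. At $\theta_*$ we have $r=n$, and $\pi_0$ now refers to this point.

By (11) and (12), $H(\theta_0,\theta_*)\le C/\sqrt n$. Part 2 of Lemma 3 at $\theta_*$ therefore gives the same bounds for balls around $\theta_0$, and Lemma 4 holds with $r=n$.

Use the coordinates $(\bar x,\bar\beta)=(nx,\sqrt n\,\beta)$ for Theorem 3, and $(h,\bar\beta)$ with $\bar\beta=\sqrt n(\beta-\beta_0)$ for Theorem 4. Three facts follow.

- By Lemma 4, (11) and (14), the integral of $\Lambda\,d\Pi/\pi_0$ outside a large bounded set is small in probability, uniformly for large $n$.
- By Condition P, (5) and Scheffé's lemma, $\Pi/\pi_0$ converges in total variation on bounded sets. The limit is a multiple of $\bar x_1^{a-2}d\bar x\,d\bar\beta$ or of $|h|^{(b-2)/3}dh\,d\bar\beta$.
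- We have $E|\Lambda(\theta)-\Lambda(\theta')|\le2\sqrt n\,H(\theta,\theta')$. By (11) and (12), integrals over bounded sets are approximated in $L^1$ by finite sums, uniformly for large $n$.

A finite-dimensional limit of $\Lambda$ inherits the first and third properties by Fatou's lemma. It therefore suffices to find such a limit and to note that it is positive.

### Proof of Theorem 3

Fix $(\bar x,\bar\beta)$ with $\bar x_1>0$. Then $\mu_1=\bar x_3/n+O(n^{-3/2})$.

Consider first the factors $|\Sigma|^{-1/2}f(z)$. Their score for $\mu_1$ has mean tending to $-2\int_{y_1>0}\partial_1f=2f_1(0)$. Their scores for $\mu_\perp$ and $\Sigma$ have mean zero, the first being odd in $y_\perp$ and the second even in $y$. By Taylor's formula, these factors contribute to $\log\Lambda$

$$2f_1(0)\bar x_3+\bar\beta^\top Z_n-\tfrac12\bar\beta^\top I_\beta\bar\beta+o_P(1),$$

where $Z_n$ is tight and $I_\beta$ is positive definite.

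Now consider the factors $G$. The points $(nY_{i1},Y_{i\perp})$ converge, in total variation on bounded sets, to the Poisson process of the theorem. By (4), the summand $\log G(A_\theta)-\log G(A_{\theta_0})$ converges almost everywhere to

$$\log G\{v_0(w+\bar x_2^\top\tilde y-\bar x_3)/\bar x_1\}-\log G(\tau v_0w).$$

The product of $s_{\theta_0}$ and the absolute value of the summand, truncated at one, is at most $Cm(y)$, with $m$ as in (8) for $r=n$. For $y_1>0$ this follows from $\min\{1,|\log G(A)|\}\le CG(-A)$. For $y_1<0$ it follows from the factor $G$ in $s_{\theta_0}$, since $\psi_n\ge cn$. The tightness shown after (8) makes the points outside a large bounded set negligible. So the sum converges in distribution to the corresponding sum over the Poisson process, which is almost surely finite.

Along any subsequence on which $Z_n$ converges jointly with the points, the limit of $\Lambda$ is a positive function of $\bar\beta$ times a positive function of $\bar x$. The first factor and $\prod_iG\{\tau v(0,\tilde y_i)w_i\}$ cancel on normalisation. The substitution $u=1/\bar x_1$ gives the stated density.

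If $\tau=\infty$, the convergence shows that $q_\alpha/n$ is bounded in probability. Hence $P(\psi_n\le q_\alpha)\to0$. ∎

### Proof of Theorem 4

*Part 1.* By invariance, take the true mean and variance to be $0$ and $1$. By (7), the model is differentiable in quadratic mean at the standard normal law in the coordinates $(\beta,\lambda^3)$; see also Chiogna (2005). The scores are $y$, $(y^2-1)/2$ and $\gamma(y^3-3y)/6$. They are orthogonal, and the last has variance $\gamma^2/6$.

Local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorem 7.2 and Example 6.7) now give the finite-dimensional limit of $\Lambda$. It is proportional to $\phi(h-Z)$ times a Gaussian function of $\bar\beta$, with $Z\sim N(h_0,1)$. The reduction above gives part 1.

*Part 2.* Let $b=2$. Every sequence with $|\lambda_n|\le L_n$ has a subsequence on which either $r(\lambda_n)/n\to0$ or the true value of $h$ converges. In the first case, Corollary 1 gives $\mathcal E_n(\lambda_n)\to0$. In the second, $U$ converges in distribution to the uniform variable $\Phi(h_0-Z)$, and again $\mathcal E_n(\lambda_n)\to0$.

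Conversely, let $b'=(b-2)/3\ne0$ and $\lambda=0$. Then $U$ converges in distribution to $F(Z)$, where $Z\sim N(0,1)$ and

$$F(z)=\frac{\int_{-\infty}^0|h|^{b'}\phi(h-z)\,dh}{\int_{\mathbb R}|h|^{b'}\phi(h-z)\,dh}.$$

This function is continuous and strictly decreasing. So $F(Z)$ is uniform only if $F(z)=\Phi(-z)$ for all $z$. As $z\to\infty$, the numerator is asymptotic to $\Gamma(b'+1)z^{-b'-1}\phi(z)$ and the denominator to $z^{b'}$. Thus $F(z)/\Phi(-z)\sim\Gamma(b'+1)z^{-2b'}$, which does not tend to one. Hence $\mathcal E_n(0)$ does not tend to zero.

*Part 3.* Let the true scale be $1$, and let $\beta_2$ denote the variance of $s_\theta$. Then

$$\sigma^2=\beta_2\Big\{1-\frac2\pi\frac{\lambda^2}{1+\lambda^2}\Big\}^{-1}.$$

Under the posterior, $\sqrt n(\beta_2-1)$ is tight. The limit law of $h$ has no atom at zero, so $\sqrt n\,\lambda^2\asymp n^{1/6}|h|^{2/3}$ tends to infinity in posterior probability. Hence the posterior probability of $\{\sigma\le1\}$ tends to zero in probability. Every fixed posterior quantile of $\sigma$ therefore exceeds the true value with probability tending to one. ∎
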